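\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathbf{V}}
\DeclareMathOperator{\rk}{rk}

\title[Perfect sum-rank metric codes with two blocks of equal size]{A short proof that perfect sum-rank metric codes with two blocks of equal size are trivial}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{94B65; 94B05; 11T71}
\keywords{Sum-rank metric; perfect code; sphere-packing bound}

\begin{document}

\begin{abstract}
Del Prete, Roccolano and Zullo excluded non-trivial linear perfect sum-rank metric codes with square blocks of equal size in several ranges of parameters. We replace their volume estimates by one union bound. It shows that a perfect code of radius $k\geq 1$, linear or not, with $t$ blocks of size $n\times m$ over $\F_q$, $n\leq m$, satisfies $t>(q-1)q^{m-n}(k!)^{1/k}$. Their theorems on two blocks and on large minimum distance follow at once. After three congruences for $q=2$, we obtain that the whole space is the only perfect code with at least two words in $\F_q^{n\times m}\oplus\F_q^{n\times m}$, for all $q$, $n$ and $m$.
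\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a finite abelian group with a translation-invariant, integer-valued metric, and let $\C\subseteq X$ have at least two elements and minimum distance $d$. Put $k=\lfloor\frac{d-1}{2}\rfloor$. No point lies within distance $k$ of two elements of $\C$. Writing $\V_k$ for the size of a ball of radius $k$, we obtain the \emph{sphere-packing bound}
\[
|\C|\,\V_k\leq |X|.
\]
In case of equality, $\C$ is a \emph{perfect code of radius $k$}. We call it \emph{non-trivial} if $\C\neq X$.

For the Hamming metric over a finite field, the determination of the parameters of perfect codes was completed by Tiet\"av\"ainen \cite{Tie}. The rank metric has no non-trivial perfect codes; see Chihara \cite{Chi}, Martin and Zhu \cite{MZ}, and Loidreau \cite{Loi}.

Both are special cases of the sum-rank metric, in which a word is a tuple of $t$ matrices and its weight is the sum of their ranks. Mart\'inez-Pe\~nas \cite{MP} gave perfect codes whose blocks have a single row and asked about larger blocks. Byrne, Gluesing-Luerssen and Ravagnani \cite{BGR2} proved that, over sufficiently large fields, optimal linear anticodes give a better bound than balls. Explicit non-existence ranges are due to Del Prete, Roccolano and Zullo \cite{DRZ}. Their two-block theorems \cite[Theorems 4.1 and 4.2]{DRZ} state that $\F_q^{n\times n}\oplus\F_q^{n\times n}$ has no non-trivial linear perfect code of radius $k$ when
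\[
q\geq 5 \text{ and } k\geq 6, \qquad\text{or}\qquad q>e^3 \text{ and } k\leq 5.
\]
Part of the range $q\in\{2,3\}$ is treated in \cite[Proposition 4.4]{DRZ} with the help of two appendices. Later, Abiad, Khramova, Polak and Zullo \cite{AKPZ} obtained further non-existence results from volume estimates, congruences and spectral methods, and Shi, Wang and Sol\'e \cite{SWS} gave an asymptotic result for $t\to\infty$.

The purpose of this note is to prove the two-block results of \cite{DRZ} in a few lines and to remove their restrictions on $q$, $n$ and $k$. Section~\ref{sec:codes} fixes the notation. Throughout, all blocks have the same size $n\times m$ with $n\leq m$, and codes need not be linear. In Section~\ref{sec:balls} we show that a non-trivial perfect code satisfies
\begin{equation}\label{eq:main}
t>(q-1)\,q^{m-n}\,(k!)^{1/k}.
\end{equation}
For $t=2$ this fails whenever $q\geq 3$, which already proves the two theorems quoted above. In Section~\ref{sec:two} we settle $q=2$ as well, so that there is no non-trivial perfect code with two blocks of equal size (Theorem~\ref{thm:two}). We know of no earlier proof of this statement for all fields.

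Section~\ref{sec:more} concerns an arbitrary number of blocks. There we exclude non-trivial perfect codes when:
\begin{itemize}
\item $q>t$ (Corollary~\ref{cor:large});
\item $k\geq et/(q-1)$, where $e$ is Euler's number (Corollary~\ref{cor:large});
\item $q\nmid\binom{t-1}{k}$, or $|\C|$ is not a power of $q^m$ (Proposition~\ref{prop:div}).
\end{itemize}
These conditions contain the non-existence results of \cite[Section 5]{DRZ}.

We keep the strategy of \cite{Loi,DRZ}, which compares the volume of a ball with the Singleton-like bound. The simplification lies in the estimate of the volume. In \cite{DRZ} one bounds the number of matrices of each rank, sums over all distributions of the weight among the blocks, minimizes a quadratic form, and studies the resulting inequality separately in each range. Here we cover the ball by subspaces and count them. This is the usual union bound for a Hamming ball, with coordinates indexed by the projective points of the blocks. The same indexing is used to associate Hamming-metric codes with rank-metric and sum-rank metric codes in \cite{ABNR,NSZ}. Our proofs do not rely on any of the cited results.

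\section{Sum-rank metric codes}\label{sec:codes}

Let $q$ be a power of a prime $p$, let $t,n,m$ be positive integers with $n\leq m$, and set
\[
\M=\underbrace{\F_q^{n\times m}\oplus\cdots\oplus\F_q^{n\times m}}_{t\text{ times}}.
\]
Since transposition preserves rank, assuming $n\leq m$ loses nothing.

\begin{definition}
The \textbf{weight} of $X=(X_1,\ldots,X_t)\in\M$ is $\rk(X_1)+\cdots+\rk(X_t)$, and the \textbf{distance} between $X$ and $Y$ is the weight of $X-Y$. A \textbf{code} is a subset $\C\subseteq\M$ with $|\C|\geq2$. Its \textbf{minimum distance} $d$ is the least distance between two distinct codewords, and its \textbf{radius} is $k=\lfloor\frac{d-1}{2}\rfloor$.
\end{definition}

Note that $2k<d\leq tn$. We need the following form of the Singleton-like bound of \cite{BGR1}, and we include its standard proof.

\begin{proposition}\label{prop:singleton}
A code $\C\subseteq\M$ of radius $k$ satisfies $|\C|\leq q^{m(tn-2k)}$.
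\end{proposition}

\begin{proof}
An element of $\M$ has $tn$ rows in total. Delete $2k$ of them, in fixed positions. If two codewords agree on the remaining rows, their difference has at most $2k$ non-zero rows. Its weight is then at most $2k<d$, so the codewords are equal.
\end{proof}

\section{Balls and the sphere-packing bound}\label{sec:balls}

Let $\V_k$ be the number of elements of $\M$ of weight at most $k$.

\begin{definition}
A code $\C\subseteq\M$ of radius $k$ is \textbf{perfect} if $|\C|\,\V_k=q^{tnm}$. It is \textbf{non-trivial} if $\C\neq\M$.
\end{definition}

Since $\V_0=1$, a perfect code is non-trivial exactly when $k\geq1$. If a perfect code of radius $k$ exists, the definition and Proposition~\ref{prop:singleton} show that
\begin{equation}\label{eq:lower}
\V_k \text{ is a power of } p \qquad\text{and}\qquad \V_k\geq q^{2mk}.
\end{equation}
The next proposition is the only upper bound on $\V_k$ that we use.

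\begin{proposition}\label{prop:ball}
Let $P=t\,\frac{q^n-1}{q-1}$. If $1\leq k\leq P$, then
\[
\V_k\leq\binom{P}{k}q^{mk}.
\]
\end{proposition}

\begin{proof}
For $i\in\{1,\ldots,t\}$ and a one-dimensional subspace $L$ of $\F_q^n$, let $W_{i,L}$ consist of the tuples whose $i$-th block has all its columns in $L$ and whose other blocks are zero. These are $P$ subspaces of $\M$, each of size $q^m$, and every element of weight one lies in one of them.

A matrix of rank $r$ is a sum of $r$ matrices of rank one. Hence an element of weight at most $k$ lies in a sum of at most $k$ of the $W_{i,L}$, and so in a sum of exactly $k$ distinct ones. There are $\binom Pk$ choices for these, and each sum has at most $q^{mk}$ elements.
\end{proof}

\begin{theorem}\label{thm:main}
If $\M$ contains a non-trivial perfect code of radius $k$, then
\[
t>(q-1)\,q^{m-n}\,(k!)^{1/k}.
\]
\end{theorem}

\begin{proof}
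We have $1\leq k<tn\leq P$, so \eqref{eq:lower} and Proposition~\ref{prop:ball} give
\[
q^{mk}\leq\binom Pk\leq\frac{P^k}{k!}<\frac1{k!}\left(\frac{t\,q^n}{q-1}\right)^{k}.
\]
Take $k$-th roots.
\end{proof}

For $t=1$ this recovers the non-existence of non-trivial perfect codes in the rank metric.

For the congruences in the next two sections, we also record the number $a_r$ of matrices of rank $r$ in $\F_q^{n\times m}$. Such a matrix is given by its column space and a linear map of $\F_q^m$ onto that space. Thus
\begin{equation}\label{eq:ar}
a_r=\genfrac{[}{]}{0pt}{}{n}{r}_q\,\prod_{j=0}^{r-1}(q^m-q^j),
\end{equation}
where the Gaussian coefficient counts the $r$-dimensional subspaces of $\F_q^n$ and is zero for $r>n$.

\section{Perfect codes with two blocks}\label{sec:two}

The following theorem contains Theorems 4.1 and 4.2, Corollary 4.3 and Proposition 4.4 of \cite{DRZ}. It also covers the parameters left open there, such as $q=4$, and $q=2$ with $k=2$.

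\begin{theorem}\label{thm:two}
For every prime power $q$ and all positive integers $n\leq m$, there is no non-trivial perfect code, linear or not, in $\F_q^{n\times m}\oplus\F_q^{n\times m}$.
\end{theorem}

\begin{proof}
Suppose that there is one, of radius $k\geq 1$. Theorem~\ref{thm:main} gives $(q-1)q^{m-n}(k!)^{1/k}<2$. Hence $q=2$, $m=n$ and $k!<2^k$, that is, $k\leq3$.

From $2k<2n$ we get $n\geq2$, so $16^k$ divides $\V_k$ by \eqref{eq:lower}. By \eqref{eq:ar},
\[
a_1=(2^n-1)^2,\qquad 3a_2=2w^2,\qquad 8\mid a_3,
\]
where $w=(2^n-1)(2^{n-1}-1)$ is odd. In particular $a_2$ is even. Odd squares are $1$ modulo $8$, so $1+a_1=2z$ with $z$ odd. Since $\V_k=\sum_{i+j\leq k}a_ia_j$, we find
\begin{align*}
\V_1&=1+2a_1\equiv1\pmod 2,\\
3\V_2&=3(1+a_1)^2+6a_2=4(3z^2+w^2)\equiv16\pmod{32},\\
\V_3&=(1+a_1)^2+2a_2(1+a_1)+2a_3=4z^2+4za_2+2a_3\equiv4\pmod 8.
\end{align*}
In each case $16^k\nmid\V_k$, a contradiction.
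\end{proof}

\begin{remark}
The proof of \cite[Theorem 4.2]{DRZ} seeks a contradiction from $q^{(k^2-2k-1)/2}\leq k(k+1)^2$. For $k\leq2$ this inequality holds for every $q$, so these radii need a different argument. Theorem~\ref{thm:main} supplies one.
\end{remark}

\section{Any number of blocks}\label{sec:more}

Large fields and large radii are excluded directly by Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:large}
There is no non-trivial perfect code of radius $k$ in $\M$ if
\[
q>t \qquad\text{or}\qquad k\geq\frac{e\,t}{q-1}.
\]
In particular, there is none if $k\geq3t$, and none if $q\geq3$ and $k\geq\frac74t$.
\end{corollary}

\begin{proof}
Such a code would satisfy $t>(q-1)(k!)^{1/k}$. As $k!\geq1$, this gives $t\geq q$. As $e^k>k^k/k!$, it also gives $t>(q-1)k/e$. The last assertion follows from $e<3$ and $e/2<7/4$.
\end{proof}

\begin{remark}
The first condition contains \cite[Proposition 5.1]{DRZ}, which assumes $k=1$ and $q>t+1$. The ranges $k\geq3t$ and $k\geq\frac74t$ are those of \cite[Theorems 5.5 and 5.6]{DRZ}. Both of these theorems assume $q>e^4$ and prescribe the parity of $d$, and the second also assumes $n>t$.
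\end{remark}

For completeness we add the divisibility conditions. Both reductions in the next proof come from \cite{DRZ}; a generating function lets us state them for all radii at once.

\begin{proposition}\label{prop:div}
If $\C\subseteq\M$ is a non-trivial perfect code of radius $k$, then $q$ divides $\binom{t-1}{k}$ and $|\C|$ is a power of $q^m$.
\end{proposition}

\begin{proof}
Put $A(x)=\sum_r a_rx^r$. Then $\V_k$ is the coefficient of $x^k$ in $A(x)^t/(1-x)\in\mathbb{Z}[[x]]$. By \eqref{eq:ar}, we have $A(x)\equiv1-x$ modulo $q$ and $A(x)\equiv1$ modulo $q^m-1$. Therefore
\[
\V_k\equiv(-1)^k\binom{t-1}{k}\pmod q,\qquad \V_k\equiv1\pmod{q^m-1}.
\]
By \eqref{eq:lower}, we can write $\V_k=q^{ms}u$ with integers $s\geq1$ and $1\leq u<q^m$. The first congruence now gives $q\mid\binom{t-1}{k}$. The second gives $u=1$, and so $|\C|=q^{m(tn-s)}$.
\end{proof}

\begin{remark}
By the first conclusion, $q\cdot k!$ divides $(t-1)\cdots(t-k)$. This gives \cite[Proposition 5.10]{DRZ}. For $k=2$ it gives \cite[Proposition 5.2]{DRZ}, because $t-1$ and $t-2$ are coprime. If $p\mid t$, the product is $\pm k!$ modulo $p$, so $p\mid k!$; this is \cite[Theorem 5.8]{DRZ}. For a linear code the second conclusion reads $m\mid\dim\C$, which contains \cite[Proposition 5.4]{DRZ}.

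The congruence modulo $q$ also identifies the non-existence criterion $p\nmid\V_k$ of \cite[Section 6]{DRZ} with $p\nmid\binom{t-1}{k}$. We do not reprove the computer-generated tables of that section. Some of their entries, such as $(p,k,t)=(2,3,5)$, do not satisfy this criterion.
\end{remark}

\section{Conclusions}

For blocks of equal size, covering a ball by $\binom Pk$ subspaces leads to inequality \eqref{eq:main}. This one inequality replaces the separate estimates of \cite{DRZ} for two blocks, for radius one and for large radius. Together with three congruences for $q=2$, it shows that perfect codes with two blocks of equal size are trivial. We have not considered blocks of different sizes. Moreover, \eqref{eq:main} holds whenever $t$ is large compared with the other parameters, so our argument does not decide whether non-trivial perfect codes with $n\geq2$ and many blocks exist.

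\end{document}
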